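# A Short Proof of the Iteration Complexity of the Regularized Fenchel Dual Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized Fenchel dual gradient method (RFDGM) of Wu, Sou, and Lu solves nonsmooth convex problems with local constraints over B-connected undirected networks. With admissible step-sizes, and with regularization tuned to ε and to a bound on a dual solution, it reaches O(ε) accuracy in O(ε⁻² ln(1/ε)) iterations if the constraint sets are compact, and in O(ε⁻¹ ln(1/ε)) iterations if the objectives are strongly convex. We give one short, self-contained proof of both results. It keeps the original assumptions and explicit constants, except that a misprinted maximum in the iteration count must be a minimum. A single inequality controls both the dual error and the size of the dual iterate, and a single triangle inequality handles the changing network.**

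***Index Terms*—distributed optimization, double smoothing, time-varying networks, iteration complexity.**

## I. Introduction

In many networked systems, nodes with private costs and constraints must agree on an optimal decision while their communication links change. Fenchel duality suits this task because the dual problem does not depend on the links. It is a resource allocation problem, to which the weighted gradient methods of [3], [4] apply.

Wu and Lu [2] developed this approach for strongly convex costs. Wu, Sou, and Lu [1] combined it with the double smoothing of Devolder, Glineur, and Nesterov [5] to obtain RFDGM, which also covers general convex costs on compact sets. Their main result is the pair of iteration bounds in [1, Theorems 2 and 3].

The proof in [1] has two stages. The first obtains a linear rate for the regularized dual from two lemmas of [2] and an inequality of [4]. The second converts that rate into errors for the original problem through a long sequence of estimates. Related versions of the first stage appear in Liu and Wu [7], and of the second in Boţ and Hendrich [6]. We know of no other proof of the two iteration bounds.

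This paper proves both bounds without using any lemma from these works. The proof has the following features:

1) The dual regularizer is kept in the estimate of the dual error. That estimate then bounds the dual iterate as well, and the error analysis takes a few lines.
2) Each link's gradient difference is frozen when the link is used. The estimate over a window of $B$ iterations then becomes one triangle inequality.
3) One theorem covers compact constraints, strongly convex costs, and mixtures of the two.

Sections II and III recall the problem and the method. Section IV states the results and compares the proofs, and Section V concludes. Appendices A–D contain the main argument. Appendix E settles a rounding case that the proof in [1] passes over.

### Notation

Vectors $\mathbf x\in\mathbb R^{nd}$ have blocks $x_1,\dots,x_n\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf x\|_A^2=\mathbf x^TA\mathbf x$. For scalars $a_1,\dots,a_n$, let $\Lambda_a=\operatorname{diag}(a_1,\dots,a_n)\otimes I_d$. Let $S=\{\mathbf x:x_1=\dots=x_n\}$, and let $P$ be the orthogonal projection onto $S^\perp$.

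### Preliminaries

A function $f$ has *convexity parameter* $\theta\ge0$ on a convex set if $f-\frac\theta2\|\cdot\|^2$ is convex there.

We use two textbook facts. First, let $X$ be nonempty, closed, and convex, let $M\succ0$, and let $\psi-\frac12\|\cdot\|_M^2$ be continuous and convex on $X$. Then $\psi$ has compact sublevel sets in $X$ and a unique minimizer $\mathbf x$, and
$$\psi(\mathbf y)\ge\psi(\mathbf x)+\tfrac12\|\mathbf y-\mathbf x\|_M^2,\quad\forall\mathbf y\in X.\tag{1}$$
Second, a proper, lower semicontinuous convex function equals its biconjugate [10, Theorem 12.2].

## II. Problem Formulation

At time $k\ge0$, the nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over an undirected graph $\mathcal G^k=(\mathcal V,\mathcal E^k)$ with $\mathcal E^k\ne\emptyset$.

**Assumption 1.** *For some integer $B\ge1$, all the graphs $(\mathcal V,\bigcup_{t=mB}^{(m+1)B-1}\mathcal E^t)$, $m\ge0$, are connected.*

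With $X=X_1\times\dots\times X_n$, the problem is to find
$$F^\star=\inf_{\mathbf x\in X\cap S}F(\mathbf x),\qquad F(\mathbf x)=\sum_{i\in\mathcal V}f_i(x_i).$$

**Assumption 2.** *The sets $X_i\subseteq\mathbb R^d$ are closed and convex and have a common point. Each $f_i$ is continuous on $X_i$ and has convexity parameter $\theta_i\ge0$ there.*

For $\mathbf x\in X$, infeasibility is measured by $\|P\mathbf x\|$.

## III. Algorithm Description

### A. Regularized Fenchel Dual Problem

The Fenchel dual function and its optimal value are
$$D(\mathbf w)=\sup_{\mathbf x\in X}\{\langle\mathbf w,\mathbf x\rangle-F(\mathbf x)\},\qquad D^\star=\inf_{\mathbf w\in S^\perp}D(\mathbf w).$$
Take parameters satisfying
$$\gamma_i\ge0,\quad\gamma_i+\theta_i>0,\quad\kappa_i>0,\qquad\forall i\in\mathcal V,\tag{2}$$
and define
$$D_\gamma(\mathbf w)=\max_{\mathbf x\in X}\{\langle\mathbf w,\mathbf x\rangle-F(\mathbf x)-\tfrac12\|\mathbf x\|_{\Lambda_\gamma}^2\},\qquad\Phi(\mathbf w)=D_\gamma(\mathbf w)+\tfrac12\|\mathbf w\|_{\Lambda_\kappa}^2.$$
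Let $\mathbf x(\mathbf w)$ be the unique maximizer, and put $\mathbf g(\mathbf w)=\mathbf x(\mathbf w)+\Lambda_\kappa\mathbf w$. Also put
$$M=\Lambda_\gamma+\Lambda_\theta,\quad\Lambda=M^{-1}+\Lambda_\kappa,\quad\Gamma=\max_i\frac1{\gamma_i+\theta_i},\quad\underline\kappa=\min_i\kappa_i.$$
Throughout, $L$ is any number with $L\ge L_{\gamma,\kappa}:=\max_i\big(\frac1{\gamma_i+\theta_i}+\kappa_i\big)$. In particular, $L\ge\Gamma+\underline\kappa$.

The next lemma collects the standard smoothness and convexity properties of $\Phi$.

**Lemma 1.** *Under Assumption 2 and (2), for all $\mathbf w$ and $\mathbf w'=\mathbf w+\mathbf u$,*
$$\tfrac12\|\mathbf x(\mathbf w')-\mathbf x(\mathbf w)\|_M^2+\tfrac12\|\mathbf u\|_{\Lambda_\kappa}^2\le\Phi(\mathbf w')-\Phi(\mathbf w)-\langle\mathbf g(\mathbf w),\mathbf u\rangle\le\tfrac12\|\mathbf u\|_\Lambda^2,\tag{3}$$
$$\|\mathbf g(\mathbf w')-\mathbf g(\mathbf w)\|^2\le L\|\mathbf u\|_\Lambda^2.\tag{4}$$
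*Moreover, $\Phi$ has a unique minimizer $\mathbf v$ on $S^\perp$, and $P\mathbf g(\mathbf v)=\mathbf 0$. For $\mathbf w\in S^\perp$, the gap $E(\mathbf w)=\Phi(\mathbf w)-\Phi(\mathbf v)$ satisfies*
$$\frac{\|\mathbf x(\mathbf w)-\mathbf x(\mathbf v)\|^2}{2\Gamma}\le E(\mathbf w)\le\frac L2\|\mathbf w-\mathbf v\|^2,\qquad 2\underline\kappa E(\mathbf w)\le\|P\mathbf g(\mathbf w)\|^2.\tag{5}$$

*Proof.* Given in Appendix A. □

### B. Regularized Fenchel Dual Gradient Method

From any $\mathbf w^0\in S^\perp$, RFDGM [1] computes
$$\mathbf x^k=\mathbf x(\mathbf w^k),\qquad\mathbf w^{k+1}=\mathbf w^k-\alpha^kH^k\mathbf g(\mathbf w^k).$$
Here $H^k$ is the weighted Laplacian of $\mathcal G^k$ acting on blocks, that is, the symmetric matrix with
$$\|\mathbf y\|_{H^k}^2=\sum_{\{i,j\}\in\mathcal E^k}h_{ij}^k\|y_i-y_j\|^2.$$
Its range lies in $S^\perp$, so $\mathbf w^k\in S^\perp$ for all $k$.

**Assumption 3.** *There are constants $0<\underline h\le\bar h$, $0<\underline c\le\bar c<2$, and $\delta>0$ such that, for all $k\ge0$ and $\{i,j\}\in\mathcal E^k$,*
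$$h_{ij}^k\in[\underline h,\bar h],\qquad H^k\preceq\delta\Lambda^{-1},\qquad\alpha^k\delta\in[\underline c,\bar c].$$

## IV. Convergence Analysis

For each $m\ge0$, fix any connected spanning subgraph $\mathcal T^m$ of the union graph in Assumption 1. Table I lists the constants used below.

| Constant | Definition |
|---|---|
| $\underline\lambda$ | smallest algebraic connectivity of the graphs $\mathcal T^m$ |
| $\bar\varpi$ | largest degree in the graphs $\mathcal T^m$ |
| $\bar\lambda$ | any upper bound on the eigenvalues of the unweighted Laplacians of all $\mathcal G^k$ |
| $\mu$ | $\min\{\underline c-\underline c^2/2,\ \bar c-\bar c^2/2\}$ |

TABLE I. Network and step-size constants, all positive.

### A. Linear Convergence Rate

Write $E_k=E(\mathbf w^k)$. For $L=L_{\gamma,\kappa}$, the following is [1, Theorem 1].

**Theorem 1.** *Let Assumptions 1–3 and (2) hold, and put $\rho=\mu/\delta$ and $\eta=3B\bar\varpi L\bar c^2/\delta+3/\underline h$. Then $E_k$ is non-increasing, and*
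$$E_{(m+1)B}\le(1-2\underline\kappa\rho\underline\lambda/\eta)E_{mB},\quad\forall m\ge0.\tag{6}$$
*Consequently, $E_k\le(1-2\underline\kappa\rho\underline\lambda/\eta)^{\lfloor k/B\rfloor}E_0$.*

*Proof.* Given in Appendix B. □

### B. Regularization Error Analysis

Fix $\epsilon>0$. The next assumption is the parameter rule [1, (13)–(14)], which presupposes a dual solution.

**Assumption 4.** *The function $D$ has a minimizer $\mathbf w^\star$ on $S^\perp$, and*
$$\gamma_i=\frac\epsilon{4nD_i^X},\qquad\kappa_i=\frac\epsilon{2(D_i^W)^2},$$
*where $D_i^X\in(0,\infty]$ and $D_i^W\in(0,\infty)$ satisfy $D_i^X\ge\sup_{x\in X_i}\|x\|^2/2$ and $D_i^W\ge\|\mathbf w^\star\|$.*

If $D_i^X=\infty$, then $\gamma_i=0$. Thus (2) requires each node to have a bounded set or a strongly convex cost. Let $R=\min_iD_i^W$ and $\bar R=\max_iD_i^W$, so that
$$\underline\kappa=\frac{\epsilon}{2\bar R^2},\qquad\max_i\kappa_i=\frac\epsilon{2R^2}.$$

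**Lemma 2.** *Let Assumptions 2, 4 and (2) hold. Then $\ell:=\Phi(\mathbf v)-D^\star+\epsilon/4$ satisfies $\frac12\|\mathbf v\|_{\Lambda_\kappa}^2\le\ell\le\epsilon/2$. For $\mathbf w\in S^\perp$ and $\mathbf x=\mathbf x(\mathbf w)$,*
$$D(\mathbf w)-D^\star+\tfrac12\|\mathbf w\|_{\Lambda_\kappa}^2\le E(\mathbf w)+\ell,\tag{7}$$
$$\|\mathbf w\|\le\sqrt2\bar R+2\bar R\sqrt{E(\mathbf w)/\epsilon},\qquad\|P\mathbf x\|\le\frac\epsilon{\sqrt2R}+\sqrt{2\Gamma E(\mathbf w)},\tag{8}$$
$$-R\|P\mathbf x\|\le F(\mathbf x)-F^\star\le\frac\epsilon4+\|\mathbf w\|\,\|P\mathbf x\|.\tag{9}$$

*Proof.* Given in Appendix C. □

### C. Iteration Complexity

**Theorem 2.** *Let Assumptions 1–4 and (2) hold, with $\delta\le L\bar h\bar\lambda$. For $\sigma>0$, define*
$$q=\frac{2\underline\kappa\mu\underline\lambda}{3L(B\bar\varpi\bar c^2+\bar\lambda\bar h/\underline h)},\qquad\Delta=D(\mathbf w^0)-D^\star+\frac\epsilon4\Big(1+\frac{\|\mathbf w^0\|^2}{R^2}\Big),$$
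$$U=\frac\epsilon{\sqrt2R}+\Big(\sqrt{2L}+\frac{\sqrt\epsilon}R\Big)\sqrt\sigma,\qquad W=\sqrt2\bar R+2\bar R\sqrt{\frac\sigma\epsilon}.$$
*Then every iterate with $k\ge K:=\frac Bq\ln\frac\Delta\sigma$ satisfies*
$$D(\mathbf w^k)-D^\star\le\sigma+\frac\epsilon2,\qquad\|P\mathbf x^k\|\le U,\qquad-RU\le F(\mathbf x^k)-F^\star\le\frac\epsilon4+UW.\tag{10}$$

*Proof.* Given in Appendix D, with the rounding case in Appendix E. □

The value $\delta=L\bar h\bar\lambda$ is always admissible, because $H^k\preceq\bar h\bar\lambda I$ and $\Lambda\preceq LI$. Since $1/q$ is proportional to $L/\epsilon$, substituting for $L$ gives the two complexity bounds.

**Corollary 1.** *In the setting of Theorem 2, let $\epsilon\to0$ with the problem, the network, $\mathbf w^0$, $D_i^X$, $D_i^W$, $\underline c$, and $\bar c$ fixed and $\bar h/\underline h$ bounded. All errors in (10) are $O(\epsilon)$ in each of the following cases.*

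*(a) The sets $X_i$ are bounded and all $D_i^X$ are finite. Take $L=\frac{4n\max_iD_i^X}\epsilon+\frac\epsilon{2R^2}$ and $\sigma=\epsilon^3$. Then $K=O(\frac1{\epsilon^2}\ln\frac1\epsilon)$.*

*(b) All $\theta_i$ are positive. Take $L=\frac1{\min_i\theta_i}+\frac\epsilon{2R^2}$ and $\sigma=\epsilon^2$. Then $K=O(\frac1\epsilon\ln\frac1\epsilon)$.*

With these two values of $L$ and arbitrary $\sigma$, Theorem 2 also gives the explicit statements of [1, Theorems 2 and 3]. The number $K$ becomes [1, (19)] and [1, (24)], corrected as in Remark 1 below. Moreover,
$$UW=\frac{\bar R}R\epsilon+2\bar R\Big(\sqrt L+\frac{\sqrt{2\epsilon}}R\Big)\sqrt\sigma+2\bar R\Big(\sqrt{\frac{2L}\epsilon}+\frac1R\Big)\sigma,\tag{11}$$
so the upper bounds in (10) are exactly [1, (20)–(22), (25)–(27)]. The lower bounds [1, (23), (28)] equal $-(UW+\sigma+3\epsilon/4)$, and they follow because $R\le W$.

**Remark 1.** The iteration counts in [1] are printed with $\max\{\underline c-\underline c^2/2,\bar c-\bar c^2/2\}$ in place of $\mu$, although [1, Theorem 1] has the minimum. With the maximum the statements are false.

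To see this, join two nodes by a fixed link of weight 1. Let $X_1=X_2=[-1,1]$, $f_1(x)=(x-1)^2/2$, $f_2(x)=(x+1)^2/2$, and $\mathbf w^0=\mathbf 0$. Take $\epsilon=\sigma=1/2$, $\bar c=1$, and $\alpha^k=\underline c/\delta$. The printed counts then do not depend on $\underline c$. Yet for each fixed $k$, letting $\underline c\to0$ gives $D(\mathbf w^k)-D^\star\to D(\mathbf 0)-D^\star=1>\sigma+\epsilon/2$.

### D. Comparison with Related Proofs

The two-stage plan comes from [1], and the main saving is in the second stage. Inequality (7) without its quadratic term gives [1, (15)]. At the single point $\mathbf w=\mathbf v$, it is the estimate behind [1, (45)] and [6, (31)]. Keeping the quadratic term at every $\mathbf w$ bounds $\|\mathbf w\|$ directly.

For the primal errors, we compare maximizers and test the dual function at $\mathbf w^\star$. Both devices are used for the unregularized problem in [2, Theorem 3] and [7, Appendix B]. Together with (7), they remove the gradient decomposition and distance estimates [1, (40)–(44)] and the separate calculation for the lower objective bound. The bound on $D-D_\gamma$ is Nesterov's smoothing inequality [9].

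In the first stage, the descent estimate is that of [2, Lemma 1]. Evaluating a link when it is active and charging the intervening motion to the descent is an idea of [3] and [2, Lemma 3], with an analogue in cyclic coordinate descent [8]. The recent version in [7, (28)–(32)] splits every link difference into three terms and estimates the resulting sums over links and times. The frozen vector in Appendix B replaces that bookkeeping and retains the constant $\eta$ of [1], [2].

## V. Conclusion

Under the connectivity, convexity, and parameter conditions of [1], the iteration bounds of RFDGM follow from standard properties of strong convexity, one triangle inequality per window, and inequality (7). The same argument serves compact constraints and strongly convex costs, and it preserves the explicit constants once the misprint in Remark 1 is corrected.

## Appendix

### A. Proof of Lemma 1

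Write $\mathbf x=\mathbf x(\mathbf w)$ and $\mathbf x'=\mathbf x(\mathbf w')$. Applying (1) to the problems defining $D_\gamma(\mathbf w')$ and $D_\gamma(\mathbf w)$ gives, respectively,
$$\tfrac12\|\mathbf x'-\mathbf x\|_M^2\le D_\gamma(\mathbf w')-D_\gamma(\mathbf w)-\langle\mathbf x,\mathbf u\rangle\le\langle\mathbf u,\mathbf x'-\mathbf x\rangle-\tfrac12\|\mathbf x'-\mathbf x\|_M^2.$$
The right side is at most $\frac12\|\mathbf u\|_{M^{-1}}^2$, and adding $\frac12\|\mathbf u\|_{\Lambda_\kappa}^2$ yields (3). Cauchy–Schwarz in each block gives
$$\|\mathbf x'-\mathbf x+\Lambda_\kappa\mathbf u\|^2\le L\big(\|\mathbf x'-\mathbf x\|_M^2+\|\mathbf u\|_{\Lambda_\kappa}^2\big),$$
so (3) implies (4).

By (3), $\Phi$ is strongly convex with gradient $\mathbf g$. Hence $\mathbf v$ exists, is unique, and satisfies $P\mathbf g(\mathbf v)=\mathbf 0$. The first part of (5) is (3) based at $\mathbf v$, where the linear term vanishes. For the second part, take $\mathbf u=\mathbf v-\mathbf w\in S^\perp$ in (3):
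$$E(\mathbf w)\le-\langle P\mathbf g(\mathbf w),\mathbf u\rangle-\frac{\underline\kappa}2\|\mathbf u\|^2\le\frac{\|P\mathbf g(\mathbf w)\|^2}{2\underline\kappa}.\qquad\square$$

### B. Proof of Theorem 1

Let $\mathbf g^t=\mathbf g(\mathbf w^t)$ and $a_t=\|\mathbf g^t\|_{H^t}^2$. From $0\preceq\Lambda^{1/2}H^t\Lambda^{1/2}\preceq\delta I$ we get $H^t\Lambda H^t\preceq\delta H^t$. Therefore $\|\mathbf w^{t+1}-\mathbf w^t\|_\Lambda^2\le(\alpha^t)^2\delta a_t$, and (3) and (4) give
$$E_t-E_{t+1}\ge\Big(\alpha^t-\frac{(\alpha^t)^2\delta}2\Big)a_t\ge\rho a_t,\qquad\|\mathbf g^{t+1}-\mathbf g^t\|^2\le\frac{L\bar c^2}\delta a_t.\tag{12}$$

Fix $s=mB$. Sums over $t$ below run from $s$ to $s+B-1$, and $A=\sum_ta_t$. For each link $\{i,j\}$ of $\mathcal T^m$, with $i<j$, choose a time $\tau_{ij}$ in this range at which the link is present. Define $\mathbf z^t$, with one block per link, by freezing the gradient difference at that time:
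$$z_{ij}^t=g_i^{\min\{t,\tau_{ij}\}}-g_j^{\min\{t,\tau_{ij}\}}.$$
This vector has three properties.

- At the start, $\|\mathbf z^s\|^2\ge\underline\lambda\|P\mathbf g^s\|^2\ge2\underline\kappa\,\underline\lambda E_s$, by (5).
- At the end, $\|\mathbf z^{s+B}\|^2\le A/\underline h$, since each squared block norm occurs in $A$ with weight at least $\underline h$.
- In one step, $\|\mathbf z^{t+1}-\mathbf z^t\|^2\le2\bar\varpi\|\mathbf g^{t+1}-\mathbf g^t\|^2$, since frozen blocks do not move and each node meets at most $\bar\varpi$ links.

The triangle inequality, (12), and two uses of Cauchy–Schwarz now give
$$\sqrt{2\underline\kappa\,\underline\lambda E_s}\le\|\mathbf z^{s+B}\|+\sum_t\|\mathbf z^{t+1}-\mathbf z^t\|\le\Big(\sqrt{\frac1{\underline h}}+\sqrt{\frac{2B\bar\varpi L\bar c^2}\delta}\Big)\sqrt A\le\sqrt{\eta A}.$$
Since $\rho A\le E_s-E_{s+B}$ by (12), this proves (6). Iteration and monotonicity give the last assertion. (A negative factor in (6) would force $E_0=0$, in which case that assertion is trivial.) □

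### C. Proof of Lemma 2

We first recall why $F^\star=-D^\star$. Each node has a compact set or a strongly convex cost, so $F$ has compact sublevel sets in $X$. The function $\mathbf u\mapsto\inf\{F(\mathbf x):\mathbf x\in X,\ P\mathbf x=\mathbf u\}$ on $S^\perp$ is therefore proper, convex, and lower semicontinuous. Its conjugate is $D$, and biconjugation at $\mathbf 0$ gives the claim.

On $X$ we have $0\le\frac12\|\mathbf x\|_{\Lambda_\gamma}^2\le\epsilon/4$, so
$$D_\gamma\le D\le D_\gamma+\epsilon/4.\tag{13}$$
The left inequality gives $\Phi(\mathbf v)\le\Phi(\mathbf w^\star)\le D^\star+\epsilon/4$, that is, $\ell\le\epsilon/2$. Adding $\frac12\|\mathbf w\|_{\Lambda_\kappa}^2-D^\star$ to the right inequality gives (7).

Because $D(\mathbf w)\ge D^\star$, (7) implies $\underline\kappa\|\mathbf w\|^2\le2E(\mathbf w)+\epsilon$, and hence the first bound in (8). At $\mathbf w=\mathbf v$, it implies $\|\mathbf v\|_{\Lambda_\kappa}^2\le2\ell\le\epsilon$. Thus
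$$\|P\mathbf x(\mathbf v)\|=\|P\Lambda_\kappa\mathbf v\|\le\sqrt{\epsilon\max_i\kappa_i}=\frac\epsilon{\sqrt2R},$$
and (5) gives the second bound in (8).

Finally, the definition of $D(\mathbf w^\star)$ gives $F(\mathbf x)\ge\langle\mathbf w^\star,\mathbf x\rangle-D^\star$. In the other direction, (13) gives $F(\mathbf x)\le\langle\mathbf w,\mathbf x\rangle-D_\gamma(\mathbf w)\le\langle\mathbf w,\mathbf x\rangle-D^\star+\epsilon/4$. Since $\mathbf w,\mathbf w^\star\in S^\perp$,
$$\langle\mathbf w^\star,P\mathbf x\rangle\le F(\mathbf x)-F^\star\le\langle\mathbf w,P\mathbf x\rangle+\epsilon/4,$$
and (9) follows. □

### D. Proof of Theorem 2

By (13), $E_0+\ell=\Phi(\mathbf w^0)-D^\star+\epsilon/4\le\Delta$. The condition $\delta\le L\bar h\bar\lambda$ gives $2\underline\kappa\rho\underline\lambda/\eta\ge q$. Put $b=q\lfloor k/B\rfloor$. Theorem 1 and the inequality $1-q\le e^{-q-q^2/2}$ give the first bound below, and $k\ge K$ gives the second:
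$$E_k\le e^{-b-qb/2}(\Delta-\ell),\qquad e^{-b-q}\Delta\le\sigma.\tag{14}$$
If $k\ge B\lceil K/B\rceil$, then $b\ge\ln(\Delta/\sigma)$, so $E_k\le\sigma$. If $b\ge2$, then (14) also gives $E_k\le\sigma$. In either case, Lemma 2 and $\Gamma\le L$ yield (10). The case $b<2$ is treated next. □

### E. The Rounding Case

The step [1, (48)] treats $\lfloor k/B\rfloor$ as $k/B$, so that argument justifies only the threshold $B\lceil K/B\rceil$, which Appendix D already covers. Here we show that (10) holds from $K$ itself even when $b<2$.

*A bound on $q$.* Taking the trace of the Laplacian of $\mathcal T^m$ gives $\underline\lambda\le n\bar\varpi/(n-1)\le\bar\varpi+1$. Some $\mathcal G^t$ contains a star with $j\ge\bar\varpi/B$ links. That star has Laplacian eigenvalue $j+1$, so $\bar\lambda\ge\bar\varpi/B+1$. Since $\mu\le\min\{\bar c,1/2\}$,
$$B\bar\varpi\bar c^2+\bar\lambda\ge2\bar\varpi\bar c+1\ge2\mu\underline\lambda.$$
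Hence $q\le\underline\kappa/(3L)\le1/3$.

Put $p=q(1-b/2)\in(0,q]$ and $\beta=e^{-b-q}$. From (14) and $1-p\le e^{-p}$,
$$(1-p)E_k\le\beta(\Delta-\ell)\le\sigma-\beta\ell.\tag{15}$$

*Primal errors.* By (15), $E_k\le\sigma/(1-q)$. Also $\Gamma\le L-\underline\kappa\le(1-q)^2L$. Therefore
$$\Gamma E_k\le L\sigma,\qquad\Gamma E_k^2\le L\sigma^2,\qquad E_k\le4\sigma.$$
By (8), $\|P\mathbf x^k\|\le U$. Multiplying the two bounds in (8) and comparing with (11) gives
$$\|\mathbf w^k\|\,\|P\mathbf x^k\|\le\frac{\bar R}R\epsilon+2\bar R\sqrt{\Gamma E_k}+\frac{\bar R}R\sqrt{2\epsilon E_k}+2\bar RE_k\sqrt{\frac{2\Gamma}\epsilon}\le UW.$$
The objective bounds follow from (9).

*Dual error.* Let $r=pL/\underline\kappa$, so that $0<r\le(2-b)/6$. Since $\frac{2-b}{2+b}\le e^{-b}$ and $\frac23\le e^{-q}$,
$$\frac r{1-r}\le\frac{2-b}{4+b}\le\frac23\cdot\frac{2-b}{2+b}\le\beta.$$
By (5), Young's inequality, and $\frac12\|\mathbf v\|_{\Lambda_\kappa}^2\le\ell$,
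$$pE_k\le\frac r2\|\mathbf w^k-\mathbf v\|_{\Lambda_\kappa}^2\le\frac12\|\mathbf w^k\|_{\Lambda_\kappa}^2+\frac r{2(1-r)}\|\mathbf v\|_{\Lambda_\kappa}^2\le\frac12\|\mathbf w^k\|_{\Lambda_\kappa}^2+\beta\ell.$$
Adding (15) gives $E_k\le\sigma+\frac12\|\mathbf w^k\|_{\Lambda_\kappa}^2$. Then (7) yields $D(\mathbf w^k)-D^\star\le\sigma+\ell\le\sigma+\epsilon/2$. □
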